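# A short proof of the spectral bounds for a three-field block-preconditioner in coupled magma/mantle dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rhebergen, Wells, Wathen and Katz showed that a lower block triangular preconditioner for the three-field equations of magma/mantle dynamics gives a real, positive spectrum with mesh-independent bounds. Their theorem assumes constant coefficients, inf-sup stable elements with Dirichlet velocity conditions, and spectrally equivalent diagonal blocks, with the velocity block approximated strictly from below. We give a short, self-contained proof under the same hypotheses. One auxiliary vector turns the quadratic form of the preconditioned operator into a sum of squares, and both bounds follow by testing the equation that defines this vector. The argument also admits an exact velocity solve and gives an upper bound free of the model parameters. With constants that depend on the viscosity ratios, it extends to variable viscosities bounded above and away from zero.

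**Key words.** Magma dynamics, mantle dynamics, finite element method, preconditioners.

## 1. Introduction

This paper concerns the preconditioning of the discrete equations for partially molten mantle rock. In the model of McKenzie [1], magma percolates through a creeping solid matrix that can compact. At fixed porosity the unknowns are the matrix velocity and the magma pressure. The two-field preconditioner of Rhebergen et al. [2] is optimal with respect to problem size, but its multigrid version slows down when the bulk viscosity is much larger than the shear viscosity.

Rhebergen, Wells, Wathen and Katz [3] therefore took the compaction pressure as a third unknown and proposed a lower block triangular preconditioner. Their main result [3, Theorem 4.8] places the preconditioned spectrum in a positive interval that does not depend on the cell size $h$. Its proof follows Klawonn [4]. The symmetrized operator is given a block $LDL^T$ factorization involving nested Schur complements. The middle factor, the triangular factor and the inverse of the latter are then estimated in an auxiliary norm, which is finally compared with the original one [3, Lemmas 4.4–4.7].

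One can instead merge the two pressures, estimate the resulting Schur complement, and apply the theory of $2\times2$ saddle point systems. That theory began with Bramble and Pasciak [5] and was refined by Klawonn [4], Zulehner [6], Simoncini [7] and Notay [8], in part under weaker conditions on the velocity block than we use. This route leaves the eigenvalue analysis to a general theorem. In the recent account of Greif, Liesen and Ramme [9], positivity again comes from the block factorization. The bounds [9, Theorem 3.2] come from a similarity transformation with matrix square roots, followed by an earlier eigenvalue lemma.

Here we prove the theorem of [3], together with the matrix inequality behind it, directly from the inf-sup condition. The proof consists of one identity and two applications of the Cauchy–Schwarz inequality to a single equation. It needs no factorization, auxiliary norm, matrix square root or general saddle point theorem, and no Schur complement is formed.

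The symmetrizing matrix $\mathcal H$ below is that of [3, 4, 5]. Our identity is an elementary completion of the square in the Bramble–Pasciak form, and we claim no priority for it. A related scalar identity, for eigenvectors of another preconditioner, appears in the proof of [9, Theorem 2.4]. The Cauchy–Schwarz step in the lower bound is the one familiar from parallel sums of matrices [10]. Our contribution is to use these ingredients in place of the whole chain of estimates.

Sections 2 and 3 recall the equations and their discretization. Section 4 defines the preconditioner, gives the proof (Section 4.2), and draws two consequences that the proof does not depend on. Section 5 concludes.

## 2. Governing equations

Let $\Omega\subset\mathbb R^d$, $1\le d\le3$, be a bounded Lipschitz domain. For a given porosity $\phi$, the velocity $\mathbf u$, pressure $p$ and compaction pressure $p_c$ satisfy

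$$
\begin{aligned}
-\nabla\cdot\big(\eta(\mathbf D\mathbf u-\tfrac13(\nabla\cdot\mathbf u)\mathbb I)\big)+\nabla p+\nabla p_c&=\phi\,\mathbf e_3,\\
-\nabla\cdot\mathbf u+\nabla\cdot(k\nabla p)&=\nabla\cdot(k\mathbf e_3),\\
-\nabla\cdot\mathbf u-\zeta^{-1}p_c&=0.
\end{aligned}\tag{2.1}
$$

Here $\mathbf D\mathbf u$ is the symmetric gradient and $\mathbf e_3$ is the vertical unit vector. As in the analysis of [3], we impose $\mathbf u=0$ and $k(\nabla p-\mathbf e_3)\cdot\mathbf n=0$ on $\partial\Omega$. The shear viscosity $\eta>0$, bulk viscosity $\zeta>0$ and permeability $k\ge0$ are constants until Section 4.4.

## 3. Discrete formulation

Let $\mathbf X_h\subset\mathbf H_0^1$ and $M_h\subset H^1\cap L_0^2$ be finite element spaces, where $L^2_0$ denotes the functions of zero mean. We assume inf-sup stability: for some $\beta>0$ independent of $h$,

$$
\sup_{0\ne v\in\mathbf X_h}\frac{\int_\Omega q\,\nabla\cdot v}{\|\nabla v\|_{L^2}}\ge\beta\|q\|_{L^2}\qquad\forall q\in M_h.\tag{3.1}
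$$

We fix bases of both spaces and identify functions with their coefficient vectors. Define $K$, $G$, $C$ and $Q$ by

$$
\begin{aligned}
v^TKu&=\int_\Omega\Big(\mathbf Du:\mathbf Dv-\tfrac13(\nabla\cdot u)(\nabla\cdot v)\Big),&
q^TGv&=-\int_\Omega q\,\nabla\cdot v,\\
q^TCp&=\int_\Omega\nabla p\cdot\nabla q,&
q^TQp&=\int_\Omega pq.
\end{aligned}
$$

The discretization of (2.1) on $\mathbf X_h\times M_h\times M_h$ has the matrix

$$
\mathcal A=\begin{bmatrix}\eta K&G^T&G^T\\G&-kC&0\\G&0&-\zeta^{-1}Q\end{bmatrix}.
$$

For a symmetric positive semi-definite matrix $M$ we write $\|v\|_M^2=v^TMv$. For symmetric matrices, $M\le M'$ means that $M'-M$ is positive semi-definite. We also set

$$
A=\eta K,\qquad \|q\|^2=\eta^{-1}q^TQq\quad(q\in M_h).
$$

We need (3.1) in terms of these norms. For $v\in\mathbf H_0^1$, integration by parts gives $\|\nabla\cdot v\|_{L^2}^2=\int_\Omega\nabla v:(\nabla v)^T\le\|\nabla v\|_{L^2}^2$. Hence

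$$
v^TKv=\tfrac12\|\nabla v\|_{L^2}^2+\tfrac16\|\nabla\cdot v\|_{L^2}^2
$$

lies between $\tfrac23\|\nabla\cdot v\|_{L^2}^2$ and $\tfrac23\|\nabla v\|_{L^2}^2$, and $K$ is positive definite. With (3.1), this gives the standard estimate (compare [11])

$$
c_g\|q\|^2\le\sup_{v\ne0}\frac{(q^TGv)^2}{\|v\|_A^2}\le c^g\|q\|^2,\qquad c_g=\tfrac32\beta^2,\quad c^g=\tfrac32.\tag{3.2}
$$

## 4. Three-field block-preconditioner

### 4.1. Construction

Put $R=-\eta^{-1}Q-kC$ and $S=-\big((2\eta)^{-1}+\zeta^{-1}\big)Q$. The preconditioner of [3] and its symmetrizing matrix are

$$
\mathcal P_t=\begin{bmatrix}\eta\mathcal K&0&0\\G&\mathcal R&0\\G&0&\mathcal S\end{bmatrix},\qquad
\mathcal H=\begin{bmatrix}\eta(K-\mathcal K)&0&0\\0&-\mathcal R&0\\0&0&-\mathcal S\end{bmatrix}.
$$

The matrices $\mathcal K$, $-\mathcal R$ and $-\mathcal S$ are symmetric positive definite and satisfy, for all nonzero $v$ and $q$,

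$$
c_k\le\frac{v^TKv}{v^T\mathcal Kv}\le c^k,\qquad
c_r\le\frac{q^TRq}{q^T\mathcal Rq}\le c^r,\qquad
c_s\le\frac{q^TSq}{q^T\mathcal Sq}\le c^s.\tag{4.1}
$$

These positive constants are independent of $h$, $k$, $\eta$ and $\zeta$. The analysis in [3] assumes $c_k>1$. We need only $c_k\ge1$, which includes $\mathcal K=K$. We write

$$
A_0=\eta\mathcal K,\qquad E=A-A_0\ge0,\qquad c_-=\min(c_r,c_s),\qquad c_+=\max(c^r,c^s).
$$

### 4.2. Analysis

For a vector $x=(u,p,p_c)$, put $s=p+p_c$ and define $r$ by

$$
A_0r=Eu+G^Ts.\tag{4.2}
$$

We also abbreviate

$$
J=k\|p\|_C^2+\zeta^{-1}\|p_c\|_Q^2,\qquad W=-p^T\mathcal Rp-p_c^T\mathcal Sp_c.
$$

Then $x^T\mathcal Hx=\|u\|_E^2+W$. With $\rho=\zeta/\eta$, the definitions and (4.1) give

$$
c_-W\le\|p\|^2+\tfrac12\|p_c\|^2+J\le c_+W,\qquad \|p_c\|^2\le\rho J.\tag{4.3}
$$

**Lemma 4.1.** *The matrix $\mathcal H\mathcal P_t^{-1}\mathcal A$ is symmetric, and*

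$$
N:=x^T\mathcal H\mathcal P_t^{-1}\mathcal Ax=\|r\|_{A_0}^2+\|u\|_E^2+J.\tag{4.4}
$$

*Proof.* Forward substitution gives

$$
\mathcal P_t^{-1}\mathcal Ax=\big(u+r,\;-\mathcal R^{-1}(Gr+kCp),\;-\mathcal S^{-1}(Gr+\zeta^{-1}Qp_c)\big).\tag{4.5}
$$

Multiply by $\hat x^T\mathcal H$, where $\hat x=(\hat u,\hat p,\hat p_c)$ has associated vectors $\hat s$ and $\hat r$. By (4.2), the terms containing $r$ add up to $(E\hat u+G^T\hat s)^Tr=\hat r^TA_0r$. Thus

$$
\hat x^T\mathcal H\mathcal P_t^{-1}\mathcal Ax=\hat r^TA_0r+\hat u^TEu+k\,\hat p^TCp+\zeta^{-1}\hat p_c^TQp_c,
$$

which is symmetric in $x$ and $\hat x$. ∎

**Theorem 4.2.** *Let $\eta,\zeta>0$ and $k\ge0$ be constants. Assume (3.1), and (4.1) with $c_k\ge1$. Then*

$$
C_0\mathcal H\le\mathcal H\mathcal P_t^{-1}\mathcal A\le C_1\mathcal H
\qquad\text{and}\qquad
\sigma(\mathcal P_t^{-1}\mathcal A)\subset[C_0,C_1],
$$

*with the positive, $h$-independent constants*

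$$
C_0=\frac{c_-}{c_-+m},\qquad m=\max\Big(\frac2{c_g},\,1+\frac52\rho\Big),\qquad C_1=\max\big(2c^k+1,\;6c^kc^gc_+,\;c_+\big).
$$

*Proof. Lower bound.* Test (4.2) with an arbitrary $v$. By the Cauchy–Schwarz inequality,

$$
(s^TGv)^2=(v^TA_0r-v^TEu)^2\le\big(\|v\|_{A_0}^2+\|v\|_E^2\big)\big(\|r\|_{A_0}^2+\|u\|_E^2\big)=\|v\|_A^2\,(N-J).
$$

So $c_g\|s\|^2\le N-J$ by (3.2). Since $p=s-p_c$, (4.3) gives

$$
\|p\|^2+\tfrac12\|p_c\|^2\le2\|s\|^2+\tfrac52\rho J,\tag{4.6}
$$

and therefore

$$
c_-W\le\frac2{c_g}(N-J)+\Big(1+\frac52\rho\Big)J\le mN.
$$

Also $\|u\|_E^2\le N$ by (4.4). Hence $x^T\mathcal Hx\le(1+m/c_-)N=N/C_0$.

*Upper bound.* Test (4.2) with $r$. Using $E\le A\le c^kA_0$ and (3.2),

$$
\|r\|_{A_0}^2=r^TEu+s^TGr\le\sqrt{c^k}\,\|r\|_{A_0}\big(\|u\|_E+\sqrt{c^g}\,\|s\|\big).
$$

So $\|r\|_{A_0}^2\le2c^k(\|u\|_E^2+c^g\|s\|^2)$. Since $\|s\|^2\le3(\|p\|^2+\tfrac12\|p_c\|^2)$, (4.4) and (4.3) give

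$$
N\le(2c^k+1)\|u\|_E^2+6c^kc^g\big(\|p\|^2+\tfrac12\|p_c\|^2\big)+J\le C_1\,x^T\mathcal Hx.
$$

*Spectrum.* Let $\mathcal P_t^{-1}\mathcal Ax=\lambda x$ with $x\ne0$, possibly complex. The two matrices just compared are real and symmetric, so the inequalities hold for complex vectors too. If $x^*\mathcal Hx>0$, which is automatic when $c_k>1$, then

$$
\lambda=\frac{x^*\mathcal H\mathcal P_t^{-1}\mathcal Ax}{x^*\mathcal Hx}\in[C_0,C_1].
$$

Otherwise $Eu=0$ and $p=p_c=0$. Then $r=0$, and (4.5) gives $\lambda=1\in[C_0,C_1]$. ∎

For $c_k>1$, the two assertions are Lemma 4.7 and Theorem 4.8 of [3], now with explicit constants.

The saving over [3] comes from the choice of square. Block elimination with pivot $A$ mixes the unknowns through a triangular factor, which must then be bounded together with its inverse. In (4.4) the terms $\|u\|_E^2$ and $J$ are left untouched. All the coupling sits in $r$, and (4.2) controls it in both directions.

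### 4.3. Dependence on the model parameters

The constant $C_1$ does not involve $k$, $\eta$ or $\zeta$, whereas the upper bound in [3] grows like $\zeta/\eta$. The same proof locates the smallest eigenvalue. Define

$$
\mu_h=\min_{0\ne q\in M_h}\frac{\|q\|_C^2}{\|q\|_Q^2},\qquad \tau=\frac\eta\zeta+\eta k\mu_h.
$$

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2 with $c_k>1$,*

$$
\frac{c_-}{c_-+\max(2/c_g,\,6)}\,\min(1,\tau)\le\lambda_{\min}(\mathcal P_t^{-1}\mathcal A)\le c_+\min(1,\tau).
$$

*Proof.* The number $\rho$ enters the proof of Theorem 4.2 only through (4.6). We claim that (4.6) holds with $2/\tau$ in place of $\rho$. This is clear if $\eta/\zeta\ge\tau/2$. Otherwise $\eta k\mu_h\ge\tau/2$, so $\|p\|^2\le2J/\tau$. The claim then follows from $\|p\|^2+\tfrac12\|p_c\|^2\le\|s\|^2+2\|p\|^2$. We may therefore take $m=\max(2/c_g,\,1+5/\tau)$, which gives the lower bound.

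For the upper bound, let $q$ attain $\mu_h$ and take $x=(0,q,-q)$. Then $r=0$ and $N=J=\tau\|q\|^2$, while (4.3) gives $c_+\,x^T\mathcal Hx\ge(\tfrac32+\tau)\|q\|^2$. Since $\mathcal H$ is positive definite, $\lambda_{\min}$ is the minimum of the Rayleigh quotient $N/x^T\mathcal Hx$. Hence $\lambda_{\min}\le c_+\tau/(\tfrac32+\tau)$. ∎

By the Poincaré inequality, $\mu_h$ is bounded below independently of $h$. For fixed $\eta$ and fixed $k>0$, the spectral bounds are thus uniform in both $h$ and $\zeta$. For $k=0$ and $\zeta\ge\eta$, the smallest eigenvalue is of exact order $\eta/\zeta$.

### 4.4. Variable parameter case

Now let $\eta$, $\zeta$ and $k$ be bounded measurable functions, with $0<\eta_*\le\eta\le\eta^*$, with $\zeta$ bounded away from zero, and with $k\ge0$. Replace $\eta K$, $kC$, $\zeta^{-1}Q$ and $\eta^{-1}Q$ throughout by the matrices $K_\eta$, $C_k$, $Q_\zeta$ and $Q_\eta$ that carry these coefficients inside the integrals. Thus $A=K_\eta$, $\|q\|^2=q^TQ_\eta q$, and

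$$
R=-Q_\eta-C_k,\qquad S=-\tfrac12Q_\eta-Q_\zeta.
$$

This is the variable parameter preconditioner proposed, without analysis, in [3].

**Corollary 4.4.** *Assume (3.1). Let the velocity block $A_0$ of $\mathcal P_t$ be symmetric positive definite with $A_0\le K_\eta\le c^kA_0$, and let $\mathcal R$ and $\mathcal S$ satisfy (4.1). Then the conclusions of Theorem 4.2 hold with*

$$
c_g=\tfrac32\beta^2\,\frac{\eta_*}{\eta^*},\qquad c^g=\tfrac32\,\frac{\eta^*}{\eta_*},\qquad\rho=\|\zeta/\eta\|_{L^\infty}.
$$

*Proof.* Since $d\le3$, we have $\mathbf Dv:\mathbf Dv\ge\tfrac13(\nabla\cdot v)^2$ pointwise, and so $\eta_*K\le K_\eta\le\eta^*K$. Also $\eta_*Q_\eta\le Q\le\eta^*Q_\eta$ and $Q_\eta\le\rho Q_\zeta$. Hence (3.2) and (4.3) hold with the stated constants. The proofs in Section 4.2 then apply unchanged. ∎

## 5. Conclusions

The mesh-independent spectral bounds of [3] follow from the sum of squares (4.4) and from testing (4.2) twice. For constant coefficients, the argument also removes the model parameters from the upper bound. When the velocity block is approximated strictly from below, it shows that the smallest eigenvalue is comparable to $\min(1,\,\eta/\zeta+\eta k\mu_h)$. Variable viscosities that are bounded above and away from zero change only the constants. As in [3], these are spectral results, and they do not by themselves bound GMRES iteration counts in the Euclidean norm.
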